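# GENERIC ORDERING CONES AND DEGREES OF EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of an efficient point of a set $S\subset\mathbb R^m$ is the growth exponent of the oriented distance scalarization centered at that point. We keep $S$ fixed, translate a base of a closed, convex, pointed ordering cone with nonempty interior, and estimate the size of the set of efficient points of degree at least $q$. For almost every translation, its Hausdorff dimension is at most $m-2+1/q$ if $S$ is closed. If the cone is tame (for instance semialgebraic), the bound becomes $m-\min\{\lceil q\rceil,3\}$ when $S$ is a $C^\infty$ image of a compact manifold with corners, and $m-\lceil q\rceil$ when $S$ is closed and tame. For the Pareto cone all three bounds are attained whenever they are nonnegative, and the degrees that can persist in tame sets are exactly the numbers in $[1,m-1]\cup\{m\}$. For smooth images only the degrees $1$ and $2$ persist when $m=2$, while infinite degree can persist when $m\ge3$.

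**Key words.** Vector optimization, oriented distance, strict efficiency, proper efficiency, genericity, Hausdorff dimension, o-minimal structures

**AMS subject classifications.** 90C29, 90C31, 49K40, 28A78, 03C64

## 1. Introduction

The restricted solution concepts of vector optimization are meant to discard efficient points with anomalous trade-offs. Zaffaroni [22] showed that several of them can be read from one scalar problem, the minimization over the admissible set $S$ of $\Delta_{-K}(\cdot-y)$. Here $K$ is the ordering cone and $\Delta$ is the oriented distance of Hiriart-Urruty [11]. The point $y$ is efficient when it is the only minimizer, strictly efficient when the problem has a forcing function, and superefficient when that function can be taken linear.

Between the last two notions lies the scale of forcing functions $ct^q$. Such growth conditions underlie Hölder stability [2], and their counterpart in the decision space is studied in [13]. We call the best local exponent the *degree* of $y$. Every degree occurs: the origin has degree $q$ in the arc $\{(-t,t^q):0\le t\le1\}$ ordered by $\mathbb R^2_+$. This example, however, depends on an exact alignment of the set with the cone, whereas preferences are seldom known exactly. One would like to know which degrees survive a small change of the cone, and how much of the efficient frontier they can occupy.

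Density theorems [1, 4] approximate efficient points by properly efficient ones, but do not measure the set of the remaining points. For semialgebraic data, effective Łojasiewicz inequalities [14] give exponents that grow with the degrees of the defining polynomials. A different line of work studies generic objective functions: see [20, 5, 16] for smooth mappings, [12] for linear perturbations, and [8] for generic quadratic growth in scalar semialgebraic problems. There the perturbation removes the degeneracies of the objective. A change of the cone removes none of them.

In this work the problem is left as it is, and only $m$ parameters of the cone $K\subset\mathbb R^m$ vary. For the Pareto cone this amounts to adding to each criterion a multiple of the sum of all criteria. For almost every value of the parameters we obtain the following bounds, simultaneously for all $q\in[1,\infty]$.

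| Admissible set | Dimension of the efficient points of degree $\ge q$ |
|---|---|
| closed | at most $m-2+1/q$ |
| $C^\infty$ image of a compact manifold with corners | at most $m-\min\{\lceil q\rceil,3\}$ |
| closed and tame | at most $m-\lceil q\rceil$ |

The cone is assumed to have nonempty interior, and in the last two rows to be tame. A negative bound means that the set is empty, and for the Pareto cone every other bound is attained. No convexity of $S$ is required.

Thus, for a tame problem and a generic cone, the degree never exceeds the number of criteria, however many variables and constraints there are. A noninteger degree costs one more dimension, so that no degree lies strictly between $m-1$ and $m$. Smooth problems obey the same law up to degree two, but infinite degree can persist as soon as there are three criteria. Unlike Sard's theorem, the result therefore distinguishes analytic from $C^\infty$ data.

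Several of our tools are classical. Differentiating a family of highly tangent lines is a device from the theory of generic projections [17, 19, 3]. For smooth data we use A. P. Morse's decomposition [18] and Yomdin's method of piecewise polynomial approximation [21].

Section 2 introduces the degree and the family of cones, and Section 3 contains three lemmas. The upper bounds are proved in Section 4. Section 5 shows that they cannot be improved.

## 2. Degrees and Tilted Cones

Let $Y=\mathbb R^m$, $m\ge2$, with the Euclidean norm and closed unit ball $B$. Throughout, $S\subset Y$ is nonempty and closed, and $K$ is a closed, convex, pointed cone with nonempty interior and dual cone $K^+$. The oriented distance is
$$\Delta_{-K}(v)=d_{-K}(v)-d_{Y\setminus-K}(v)=\max\{\xi\cdot v:\ \xi\in K^+,\ |\xi|=1\}.\tag{2.1}$$

Fix a linear form $\ell$ that is positive on $K\setminus\{0\}$. Let $\Theta=K\cap\{\ell=1\}$ and $\mu(\xi)=\min_{\theta\in\Theta}\xi\cdot\theta$. For $h$ in the halfspace $H=\{h:\ell(h)>-1\}$, define the *tilted cone*
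$$K_h=\{t(\theta+h):\ t\ge0,\ \theta\in\Theta\}.$$
It is the image of $K$ under the isomorphism $v\mapsto v+\ell(v)h$. We write $\Delta_h=\Delta_{-K_h}$. By (2.1), $\Delta_h(v)$ is sublinear and $1$-Lipschitz in $v$, and locally Lipschitz in $(v,h)$.

The efficient set is $E_h=\{y\in S:(S-y)\cap-K_h=\{0\}\}$. The optimal value of the scalarized problem is
$$\omega(y,h)=\inf_{z\in S}\Delta_h(z-y),\qquad y\in Y,\ h\in H.$$
A point $y\in S$ is weakly efficient exactly when $\omega(y,h)\ge0$.

**Definition 2.1.** A point $y\in E_h$ has *order* $q\ge1$ if there is $c>0$ such that $\Delta_h(z-y)\ge c|z-y|^q$ for all $z\in S$ near $y$. Its *degree* $\deg_h(y)\in[1,\infty]$ is the infimum of its orders. We put
$$E_h(q)=\{y\in E_h:\deg_h(y)\ge q\}.$$

For efficient $y$, the function $\Delta_h$ coincides on $S-y$ with the distance from $-K_h$, so these notions do not depend on the norm. Order $1$ is local superefficiency [22, Theorem 4.6].

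The degree can be computed from a function of one variable. For $t>0$ set
$$\rho(y,h,t)=\min\{|z-y+t(\theta+h)|:\ z\in S,\ \theta\in\Theta\}.$$

**Lemma 2.2.** *Let $y\in E_h$. Then $\rho(y,h,t)>0$ for every $t>0$, and $y$ has order $q$ if and only if $\liminf_{t\to0}\rho(y,h,t)/t^q>0$.*

*Proof.* Positivity follows from efficiency, since the minimum is attained. If the lower limit is zero, there are $t_j\to0$, $y_j\in S$ and $\theta_j\in\Theta$ with
$$y-y_j=t_j(\theta_j+h)+o(t_j^q).\tag{2.2}$$
Then $|y_j-y|$ is comparable to $t_j$ and $\Delta_h(y_j-y)=o(t_j^q)$, so $y$ does not have order $q$.

Conversely, let $z\in S$ be near $y$ and write $\Delta_h(z-y)=|z-y+t(\theta+h)|$ with $t\ge0$. Either this number is at least $|z-y|/2$, or $t$ is comparable to $|z-y|$. In the second case $\Delta_h(z-y)\ge\rho(y,h,t)\ge ct^q$. $\square$

We cover $H$ by countably many open balls $U$ with $\operatorname{cl}U\subset H$, each equipped with a vector $e$ such that $e+B\subset K_h$ for all $h\in\operatorname{cl}U$. For these $h$, sublinearity gives
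$$\Delta_h\big(-t(\theta+h)-ae+v\big)\le-a+|v|\qquad(t,a\ge0,\ \theta\in\Theta).\tag{2.3}$$
It suffices to prove statements about almost every $h$ in one such ball.

We write $\dim$ for Hausdorff dimension, with the convention on negative bounds made in the Introduction. The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following consequence of Eilenberg's inequality [10, 2.10.25].

**(S)** If $A\subset\mathbb R^a\times\mathbb R^b$ and $\dim A\le b+d$, then the section of $A$ over almost every point of $\mathbb R^b$ has dimension at most $d$.

## 3. Tame Sets and Smooth Images

A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [6]. This class contains the semialgebraic sets, the analytic images of compact semianalytic sets, and the functions $\exp$, $\log$ and $t^q$. It is closed under first-order definitions. "Smooth" always means $C^\infty$. We use the following standard facts [6, 7].

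- A tame set has a finite partition into tame smooth manifolds, compatible with finitely many given tame subsets, on which finitely many given tame maps are smooth and of constant rank.
- A tame family of nonempty sets has a tame selection.
- A tame function of $t>0$ is smooth for small $t$ and has a limit in $[-\infty,\infty]$ as $t\to0$.
- The boundary of a tame subset of $\mathbb R^d$ has dimension at most $d-1$.

We also need a covering estimate [21, Chapter 5]. If the members of a tame family lie in a fixed bounded set and have dimension at most $k$, then each is covered by $C\delta^{-k}$ balls of radius $\delta\le1$, where $C$ depends only on the family.

The first lemma is familiar from stratification theory; compare [15].

**Lemma 3.1.** *Let $v:D\times(0,1)\to\mathbb R$ be tame, with $v(w,t)\to0$ as $t\to0$ for each $w\in D$. Then $D$ has a finite partition into tame manifolds $W$ with the following property. For each $w\in W$, the function $v(\cdot,t)|_W$ is differentiable at $w$ for all small $t$, and its differential at $w$ tends to $0$.*

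*Proof.* By cell decomposition and induction on dimension, we may assume that $D$ is open in $\mathbb R^d$, and we may discard a tame subset of smaller dimension. The points near which $v$ is not $C^1$ form a tame set of dimension at most $d$. Hence we may assume that there are finitely many of them above each $w$.

The limits of $\partial_iv(w,t)$ as $t\to0$ then exist. Suppose that one of them is nonzero, say positive, on an open set. By tame selection and generic continuity, there are a box $D'$ and $c>0$ such that $v$ is $C^1$ and $\partial_iv\ge c$ on $D'\times(0,c)$. Integrating along a segment of $D'$ in the $i$th direction contradicts $v\to0$. $\square$

A smooth function is *flat* at a point if it vanishes there with all its derivatives. The next lemma is a version of Morse's decomposition [18].

**Lemma 3.2.** *Every subset $Z$ of a second countable smooth manifold has a subset $Z^*$ such that:*

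*a) $Z\setminus Z^*$ is covered by countably many smooth hypersurfaces;*

*b) a smooth function that vanishes on $Z^*$ near a point of $Z^*$ is flat at that point.*

*Proof.* Let $Z^*$ consist of the points of $Z$ having no neighborhood in which $Z$ is covered by countably many hypersurfaces. Then (a) follows from the Lindelöf property.

Let $u$ vanish on $Z^*\cap O$, with $O$ open. If $du\ne0$ at a point of $Z^*\cap O$, then near that point $Z$ is covered by $\{u=0\}$ and the hypersurfaces in (a), which is impossible. Thus the first derivatives of $u$ also vanish on $Z^*\cap O$, and we iterate. $\square$

We call $S$ a *smooth image* if $S=f(X)$, where $X$ is a compact smooth manifold with corners and $f$ is smooth. For example, $X$ may be a compact feasible set given by smooth constraints whose active gradients are linearly independent. The last lemma says that, in a family of pairs $(y,h)$, those at which $\omega$ turns negative at a polynomial rate have codimension at least one.

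**Lemma 3.3.** *Let $K$ be tame and let $S=f(X)$ be a smooth image. Let $\Omega\subset\mathbb R^d\times\mathbb R^n$ be open, $d\ge1$. Let $\Phi=T\circ G:\Omega\to Y\times H$, where $G:\Omega\to\mathbb R^N$ is smooth and $T:\mathbb R^N\to Y\times Y$ is tame and locally Lipschitz. Call $(w,\tau)\in\Omega$ marginal if*

*a) $\partial_\tau G$ is flat at $(w,\tau)$;*

*b) $\omega(\Phi(w,\tau))\ge0$;*

*c) there are an integer $L\ge1$ and a sequence $w_j\to w$ with $\omega(\Phi(w_j,\tau))<-|w_j-w|^L$.*

*Then the image under $\Phi$ of the marginal points has dimension at most $d-1$.*

*Proof.* We may fix $L$ and consider only marginal points interior to a compact box $I\times J\subset\Omega$. Fix $\eta\in(0,1)$ and an integer $p$ with $\eta p\ge L+1$. For each small dyadic number $\delta$ we make three choices.

1. Choose a $\delta^\eta$-net $\{\tau_i\}$ of $J$ with $O(\delta^{-\eta n})$ points.
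2. Cover $I$ by $O(\delta^{-\eta d})$ boxes $I_\beta\subset I$ of diameter $O(\delta^\eta)$, so that any two points at distance at most $\delta$ lie in a common box. On $I_\beta$, let $G_{i\beta}$ be a Taylor polynomial of degree $p$ of $G(\cdot,\tau_i)$.
3. Using finitely many charts, cover $X$ by $O(\delta^{-\eta\dim X})$ compact boxes $X_\alpha$ of diameter $O(\delta^\eta)$. Let $P_\alpha$ be the image of $X_\alpha$ under a Taylor polynomial of degree $p$ of $f$.

All the approximation errors are $O(\delta^{L+1})$. Write $T\circ G_{i\beta}=(\tilde y,\tilde h)$ and define
$$R_{i\beta\alpha}=\Big\{w'\in I_\beta:\ \min_{z\in P_\alpha}\Delta_{\tilde h(w')}\big(z-\tilde y(w')\big)<-\tfrac12(\delta/2)^L\Big\}.$$
These sets belong to one tame family, independent of $\delta$. Their number is $O(\delta^{-\kappa\eta})$, where $\kappa=n+d+\dim X$. The boundary of each is covered by $O(\delta^{1-d})$ balls of radius $\delta$.

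Let $(w,\tau)$ be marginal. For infinitely many dyadic $\delta$ there is $j$ with $\delta/2<|w_j-w|\le\delta$. Choose $\tau_i$ within $\delta^\eta$ of $\tau$. By (a) and Taylor's formula,
$$|G(w',\tau_i)-G(w',\tau)|\le C\delta^{L+1}\qquad\text{for }w'=w,\ w_j,$$
with $C$ independent of the marginal point. Choose $I_\beta$ containing $w$ and $w_j$, and $\alpha$ such that the infimum defining $\omega(\Phi(w_j,\tau))$ is attained in $f(X_\alpha)$.

For small $\delta$, conditions (c) and (b) give $w_j\in R_{i\beta\alpha}$ and $w\notin R_{i\beta\alpha}$. So $w$ is within $\delta$ of $\partial R_{i\beta\alpha}$, and $\Phi(w,\tau)$ is within $C\delta$ of $\Phi(\partial R_{i\beta\alpha}\times\{\tau_i\})$.

We have thus found, for each $\delta$, a collection of $O(\delta^{1-d-\kappa\eta})$ balls of radius $C\delta$. The image of every marginal point is covered by infinitely many of these collections. Hence the dimension is at most $d-1+\kappa\eta$, and we let $\eta\to0$. $\square$

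## 4. Generic Degrees

We now prove the main results, for each of the three classes of sets in turn.

**Theorem 4.1.** *Let $S$ be closed. Then $\dim E_h\le m-1$ for every $h\in H$, and for almost every $h\in H$*
$$\dim E_h(q)\le m-2+\frac1q\qquad\text{for all }q\in[1,\infty].$$

*Proof.* Fix $U$ and $e$ as in (2.3), and $R>0$. Let $\Lambda$ be the set of points of $S\cap RB$ that are weakly efficient for some $h\in\operatorname{cl}U$. No difference of two points of $\Lambda$ lies in the open cone generated by $e+\operatorname{int}B$. So the projection along $e$ is bi-Lipschitz on $\Lambda$, and $\Lambda$ is covered by $O(\varepsilon^{1-m})$ closed balls of radius $\varepsilon$. This proves the first assertion.

Fix $p>1$. For dyadic $t\le1$, take such a cover with $\varepsilon=t^p$. For each of its balls $D$, let $U_D$ be the compact set of those $h\in\operatorname{cl}U$ for which there are $y\in D\cap S$ and $t'\in[t,2t]$ with
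$$\omega(y,h)\ge0,\qquad\rho(y,h,t')\le\varepsilon.$$

Suppose that $h_1$ and $h=h_1+ae$ belong to $U_D$, where $a>0$, with corresponding points $y_1$ and $y$. For suitable $z\in S$ and $\theta\in\Theta$ we have
$$z-y_1=-t'(\theta+h_1)-t'ae+v,\qquad|v|\le3\varepsilon.$$
Since $\omega(y_1,h_1)\ge0$, inequality (2.3) gives $a\le3\varepsilon/t$. By Fubini's theorem, $U_D$ has measure $O(\varepsilon^{1-1/p})$.

Let $N_t(h)$ be the number of balls $D$ with $h\in U_D$. Then $\int_UN_t\le C\varepsilon^{-(m-2+1/p)}$. Consequently, for each $\alpha>m-2+1/p$,
$$\sum_{t\ \text{dyadic}}N_t(h)\,t^{p\alpha}<\infty\qquad\text{for almost every }h\in U.$$
By Lemma 2.2, a point of $E_h\cap RB$ of degree greater than $p$ lies in one of the balls counted by $N_t(h)$ for infinitely many $t$. So these points form a set of dimension at most $\alpha$. It remains to let $p$, $\alpha$ and $R$ range over the rationals. $\square$

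For smooth images the term $1/q$ disappears, and a further dimension is lost unless the degree is $1$ or $2$.

**Theorem 4.2.** *Let $K$ be tame and let $S$ be a smooth image. For almost every $h\in H$:*

*a) the efficient points of degree greater than $1$ form a set of dimension at most $m-2$;*

*b) the efficient points whose degree is neither $1$ nor $2$ form a set of dimension at most $m-3$.*

*In particular, $\dim E_h(q)\le m-\min\{\lceil q\rceil,3\}$ for all $q\in[1,\infty]$. If $m=2$, every efficient point has degree $1$ or $2$.*

*Proof.* Write $S=f(X)$ and fix $U$ and $e$ as in (2.3).

*Step 1: decomposition of $X$.* We claim that $X$ is a countable union of sets $Z$, called pieces, of the following kind. The set $Z$ lies in a submanifold of an open face of $X$, the interior counting as a face. This submanifold has coordinates $(s,\tau)\in\mathbb R^r\times\mathbb R^n$ in which, after a permutation of the coordinates of $Y$,
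$$f(s,\tau)=(s,g(s,\tau)),\qquad\partial_\tau g\ \text{is flat at every point of }Z.\tag{4.1}$$

To see this, let $N$ be a submanifold of an open face. Apply Lemma 3.2 to the set $N_r$ on which $f|_N$ has rank $r$. Near a point of $N_r^*$, choose $r$ independent components of $f$ as the coordinates $s$. The rank condition says that $\partial_\tau g=0$ on $N_r$, so $\partial_\tau g$ is flat on $N_r^*$. The rest of $N$ is covered by countably many hypersurfaces, and the claim follows by induction on $\dim N$.

Pieces with $r=m$ are mapped into $\operatorname{int}S$ and give no efficient points.

*Step 2: points of degree greater than $1$.* Fix a piece $Z$. Apply Lemma 3.3 with $w=(s,h)$, $h\in U$, and $\Phi(w,\tau)=(f(s,\tau),h)$, the map $T$ being the identity.

Suppose that $(s,\tau)\in Z$ and that $y=f(s,\tau)\in E_h$ has degree greater than $1$. Then (2.2) holds for some $q>1$. Set $a_j=t_j^{(q-1)/2}$ and $h_j=h-a_je$. By (2.3),
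$$\omega(y,h_j)\le-t_ja_j+o(t_j^q)\le-\tfrac12t_ja_j$$
for large $j$. Hence $(w,\tau)$ is marginal, and such pairs $(y,h)$ form a set of dimension at most $r+m-1$.

By (S), for almost every $h$ the efficient points of degree greater than $1$ in $f(Z)$ form a set of dimension at most $r-1$. This proves (a). It also shows that, in proving (b), we may discard the images of all pieces with $r\le m-2$.

*Step 3: tangency.* Let $y\in E_h$ be a remaining point with $\deg_h(y)\notin\{1,2\}$. Choose $1<q<\deg_h(y)$, with $q>2$ if $\deg_h(y)>2$, and take sequences as in (2.2). Passing to a subsequence, we have $y_j=f(x_j)$, $x_j\to x$ and $\theta_j\to\theta$. Then $f(x)=y$, so $x=(s,\tau)$ lies in a piece $Z$ with $r=m-1$.

The map $f(\cdot,\tau)$ parametrizes a hypersurface $\Sigma\subset S$ through $y$. By efficiency, $T_y\Sigma$ does not meet $\operatorname{int}K_h$. So it has a normal vector $\xi$ with $\xi\cdot e=1$, and $\xi\in K_h^+$. We claim that
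$$\xi\cdot(\theta+h)=0.\tag{4.2}$$

Otherwise $\theta+h=ae+Df(x)u$, with $a>0$ and $u$ tangent to the face containing $x$. In a corner chart at $x$, the points $x_j+t_ju$ belong to $X$, and
$$f(x_j+t_ju)=y_j+t_jDf(x)u+o(t_j)=y-t_jae+o(t_j).$$
This contradicts efficiency and proves (4.2).

Thus $-(\theta+h)$ is tangent to $\Sigma$, and $\rho(y,h,t)=O(t^2)$. It follows that $\deg_h(y)\ge2$. Therefore $\deg_h(y)>2$ and $q>2$.

*Step 4: transversality.* Consider the open part of the chart (4.1) on which the hypersurfaces $f(\cdot,\tau)$ are transversal to $e$. Let $\xi(s,\tau)$ be their normal vector, normalized by $\xi\cdot e=1$. It is a smooth function of $\partial_sg$, so $\partial_\tau\xi$ is flat on $Z$. Put
$$\psi(s,\tau,h)=\min_{\vartheta\in\Theta}\xi(s,\tau)\cdot(\vartheta+h)=\xi\cdot h+\mu(\xi).$$
At the point found in Step 3 we have $\psi=0$. We claim that, for $h$ outside a null set, at every $(s,\tau)\in Z$ with $\psi(s,\tau,h)=0$ there are $u$ and $c>0$ such that
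$$\psi(s+\sigma u,\tau,h)\ge c\sigma\qquad\text{for small }\sigma>0.\tag{4.3}$$

The derivative of $\psi$ in the direction $u$ is the minimum of $(\partial_s\xi\,u)\cdot(\vartheta+h)$ over the compact convex set of minimizers $\vartheta$. If it is never positive, separation gives a minimizer $\vartheta$ for which this expression vanishes for every $u$. Since $\partial_\tau\xi=0$ on $Z$, we obtain
$$\xi\cdot\vartheta=\mu(\xi),\qquad\xi\cdot(\vartheta+h)=0,\qquad d\xi\cdot(\vartheta+h)=0.\tag{4.4}$$

Partition $\Theta$ into finitely many smooth manifolds, and consider the solutions $(s,\tau,\vartheta,h)$ of (4.4) with $\vartheta$ in one of them, $\Theta'$. Apply Lemma 3.2 repeatedly in the manifold of all $(s,\tau,\vartheta,h)$ with $\vartheta\in\Theta'$. We get countably many submanifolds such that each solution lies on one along which the differential of $\xi\cdot(\vartheta+h)$ vanishes at that solution.

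By (4.4), the tangent vectors there satisfy $\xi\cdot(\dot\vartheta+\dot h)=0$. Also $\xi\cdot\dot\vartheta=0$, because $\vartheta$ minimizes the linear form $\xi$ on $\Theta'$. Hence $\xi\cdot\dot h=0$, so $h$ is a critical value of the projection of that submanifold to the $h$-space. Sard's theorem proves the claim.

*Step 5: conclusion.* Return to the point of Step 3, with $h$ outside the null set of Step 4. Set
$$\sigma_j=t_j^{q/2},\qquad s_j=s+\sigma_ju,\qquad\hat y_j=f(s_j,\tau),$$
$$a_j=\psi(s_j,\tau,h)+\frac{\xi(s_j,\tau)\cdot(\hat y_j-y)}{t_j},\qquad h_j=h+\frac{\hat y_j-y}{t_j}-a_je.$$
Then $\psi(s_j,\tau,h_j)=0$.

Since $q>2$, we have $\sigma_j=o(t_j)$ and $t_j^q=o(t_j\sigma_j)$. Moreover $\xi(s_j,\tau)\cdot(\hat y_j-y)=O(\sigma_j^2)$, because $\xi(s_j,\tau)$ is normal to $\Sigma$ at $\hat y_j$. So (4.3) gives $c\sigma_j\le a_j\le C\sigma_j$. By (2.2),
$$y_j-\hat y_j=-t_j(\theta_j+h_j)-t_ja_je+o(t_j^q).$$
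With (2.3) this yields
$$\omega(\hat y_j,h_j)\le-ct_j^{1+q/2},\qquad|s_j-s|+|h_j-h|\le Ct_j^{q/2-1}.\tag{4.5}$$

Finally, parametrize the set $\{\psi=0\}$ by $w=(s,b)\in\mathbb R^{m-1}\times e^\perp$, putting
$$\Phi(w,\tau)=\big(f(s,\tau),\ b-\psi(s,\tau,b)e\big)$$
on the open set where the second component is in $U$. This map has the form required in Lemma 3.3, with $G=(f,\xi,b)$ and $d=2m-2$. By (4.5), $(y,h)$ is the image of a marginal point. These pairs therefore form a set of dimension at most $2m-3$, and (S) proves (b). $\square$

For tame sets the loss of dimension continues until no point is left.

**Theorem 4.3.** *Let $K$ and the closed set $S$ be tame. For almost every $h\in H$ and every integer $k\ge1$:*

*a) the efficient points that do not have order $k$ form a set of dimension at most $m-k-1$;*

*b) the efficient points with $k<\deg_h(y)<k+1$ form a set of dimension at most $m-k-2$.*

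*In particular, $\dim E_h(q)\le m-\lceil q\rceil$ for all $q\geq 1$. Every efficient point has order $m$, and its degree belongs to $[1,m-1]\cup\{m\}$.*

*Proof.* By Lemma 2.2 and the existence of tame limits, the pairs $w=(y,h)$ for which $y\in E_h$ does not have order $k$ form the tame set
$$D=\{(y,h):\ y\in E_h,\ \rho(y,h,t)=o(t^k)\}.$$
For $w\in D$, select tame minimizers $z(w,t)$ and $\theta(w,t)$ in the definition of $\rho$, and put
$$\xi(w,t)=\frac{z-y+t(\theta+h)}{\rho(w,t)},\qquad\xi_0(w)=\lim_{t\to0}\xi(w,t).$$

Partition the unit sphere into finitely many tame manifolds on which $\mu$ is smooth. Apply Lemma 3.1 to $\rho/t^k$; its conclusion persists under refinement of the partition. Refine it so that, on each of its manifolds $W$:

- the projection $(y,h)\mapsto y$ has constant rank;
- $\xi_0$ is continuous and takes its values in a single manifold $\Xi$ of the partition of the sphere.

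Fix $w\in W$ and a small $t$, and keep $z=z(w,t)$ and $\theta=\theta(w,t)$ fixed. The function $(y',h',t')\mapsto|z-y'+t'(\theta+h')|$ majorizes $\rho$ and agrees with it at $(w,t)$. Comparing derivatives along $W$, and using Lemma 3.1, we get
$$\xi(w,t)\cdot(t\dot h-\dot y)=o(t^k)\qquad\text{for all }(\dot y,\dot h)\in T_wW.\tag{4.6}$$
The minimality of $\theta$ in the convex set $\Theta$ gives $\xi\cdot\theta=\mu(\xi)$. Comparing derivatives in $t$, we therefore get
$$\partial_t\rho(w,t)=\xi(w,t)\cdot h+\mu(\xi(w,t)).\tag{4.7}$$

By Sard's theorem, almost every $h$ is a regular value of all the projections $W\to H$. Fix such an $h$ and a point $w=(y,h)\in W$, and write $\xi(t)=\xi(w,t)$. The section of $W$ over $h$ is a manifold with tangent space
$$V=\{\dot y:(\dot y,0)\in T_wW\}.$$
Let $d=\dim V$. There is a linear map $M$ with $(M\dot h,\dot h)\in T_wW$ for all $\dot h\in Y$.

(a) Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $M'=\Pi M|_{V^\perp}$. By (4.6), $\xi(t)-\Pi\xi(t)=o(t^k)$. Hence $|\Pi\xi(t)|\to1$ and, again by (4.6),
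$$(tI-M')^{\mathsf T}\,\Pi\xi(t)=o(t^k).$$
It follows that
$$t^k\,\|(tI-M')^{-1}\|\to\infty\qquad\text{as }t\to0.\tag{4.8}$$
The order of the pole at $0$ of the resolvent of $M'$ is the size of the largest nilpotent Jordan block of $M'$, which is at most $m-d$. Thus $k+1\le m-d$, which proves (a).

(b) The points in question belong to the section of $D$ over $h$, and the manifolds with $d\le m-k-2$ satisfy the required bound. So assume that $d=m-k-1$. We show that $\rho(w,t)=O(t^{k+1})$, which by Lemma 2.2 gives $\deg_h(y)\ge k+1$ and completes the proof.

By (4.8), $M'$ is now a single nilpotent block of size $k+1$, and so has rank $k$. The projection of $T_wW$ to the $y$-space thus has dimension at least $d+k=m-1$. By (4.6) it is orthogonal to $\xi_0(w)$, so its dimension is exactly $m-1$.

By the constant rank theorem, a small neighborhood of $w$ in $W$ projects submersively onto a smooth hypersurface $\Sigma\subset S$. For $w'=(y',h')$ in this neighborhood, (4.6) shows that $\xi_0(w')\in\Xi$ is normal to $\Sigma$ at $y'$. We may assume that all these $h'$ lie in one ball $U$, with vector $e$.

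Since $y$ is efficient, $e$ is transversal to $\Sigma$ at $y$. Every point near $y$ can therefore be written uniquely as $y'+ae$, with $y'\in\Sigma$ near $y$ and $a$ small. We make two observations.

- Points of $S$ have $a\ge0$, because $y'$ is efficient for some $K_{h'}$ containing $e$.
- For small $t$, the point $p_t=y-t(\theta(w,t)+h)$ has $a<0$. Otherwise the point $p_t-ae$ of $S$ would dominate $y$.

Now $z(w,t)$ is a nearest point of $S$ to $p_t$, and the segment joining these two points meets $\Sigma\subset S$. Hence $z(w,t)\in\Sigma$, and $\xi(t)$ is normal to $\Sigma$ there. So $\xi(t)=\pm\xi_0(w_t)$ for some $w_t\to w$ in $W$. By the continuity of $\xi_0$ the sign is positive, and we conclude that $\xi(t)\in\Xi$ for small $t$.

Choose $(\dot y_i,\dot h_i)\in T_wW$, $1\le i\le m-1$, with the $\dot y_i$ linearly independent. Let $\nu(t)$ be the unit normal to the vectors $\dot y_i-t\dot h_i$, chosen smoothly near $t=0$ with $\nu(0)=\xi_0(w)$. By (4.6), $\xi(t)=\nu(t)+o(t^k)$.

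Let $\tilde\mu$ be a smooth extension of $\mu|_\Xi$ to a neighborhood of $\xi_0(w)$. Integrating (4.7), we find
$$\rho(w,t)=\int_0^t\big[\nu(s)\cdot h+\tilde\mu(\nu(s))\big]\,ds+o(t^{k+1}).$$
The integral is smooth at $t=0$ and is $o(t^k)$, because $w\in D$. It is therefore $O(t^{k+1})$, and so is $\rho$. $\square$

Strict efficiency and superefficiency also involve the behavior of $S$ at infinity. For tame sets and generic cones this imposes no further restriction.

**Corollary 4.4.** *Let $K$ and the closed, possibly unbounded, set $S$ be tame. For almost every $h\in H$ and every $y\in E_h$, there is $c>0$ such that*
$$\Delta_h(z-y)\ge c\min\{|z-y|,\ |z-y|^m\}\qquad\text{for all }z\in S.$$
*For these $h$, every efficient point is strictly efficient. The locally superefficient, tightly properly efficient and superefficient points of [22] coincide.*

*Proof.* Let $A$ be the tame cone of nonzero asymptotic directions of $S$, and let $A'=-A-\operatorname{ri}\Theta$. The boundary of $A'$ is a null set. If $h\in A'$, then $A$ meets $-\operatorname{int}K_h$, and $E_h$ is empty.

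If $h\notin\operatorname{cl}A'$, then $A\cap-K_h=\emptyset$. For $y\in E_h$, compactness then shows that $\Delta_h(z-y)/|z-y|$ is bounded away from zero for $z\in S$ outside any given neighborhood of $y$. Together with Theorem 4.3, this proves the inequality. It also shows that local linear growth implies global linear growth.

The remaining assertions follow from [22]. A forcing function characterizes strict efficiency (Theorem 4.4 there). Local and global linear growth characterize local superefficiency and superefficiency (Theorem 4.6). Tight proper efficiency lies between the last two notions (Theorems 2.8 and 2.10). $\square$

## 5. Sharpness of the Estimates

In this section $K=\mathbb R^m_+$ and $\ell(y)=\sum_iy_i$. The cone $K_h$ is generated by the vectors $v_i=e_i+h$, where $e_1,\dots,e_m$ is the standard basis. Each example works for *every* sufficiently small $h$.

The unit ball is both tame and a smooth image. Its efficient points are the points $-\xi$ with $\xi\in K_h^+$ and $|\xi|=1$. They form a set of dimension $m-1$. Those with $\xi\in\partial K_h^+$ have degree $2$ and form a set of dimension $m-2$. This settles $q=1$ in all three theorems, and $1<q\le2$ in Theorem 4.2.

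**Proposition 5.1.** *Let $q>1$ and $k=\lceil q\rceil$. Put $d=m-k$ if $q$ is an integer, and $d=m-k-1$ otherwise. If $d\ge0$, there is a compact tame set which, for every small $h$, contains a $d$-dimensional manifold of efficient points of degree exactly $q$.*

*Proof.* Write $x=-y_m$. If $q=k$, set
$$F(y)=P(y)=\sum_{i<m}y_i-\sum_{j=1}^{k-2}y_jx^j-x^k.$$
Otherwise set
$$P(y)=\sum_{i<m}y_i-\sum_{j=1}^{k-1}y_jx^j,\qquad F(y)=P(y)-\max\{x,0\}^q.$$
Let $S=\{y\in rB:F(y)\ge0\}$, with $r>0$ small in terms of $m$. The function $F$ is $C^1$. For small $h$, its derivatives in the directions $v_1,\dots,v_{m-1}$ are at least $1/2$ on $\frac14B$.

Require the coefficients of $t^0,\dots,t^{k-1}$ in $P(y-tv_m)$ to vanish. In the noninteger case, require also $x=0$. At $y=0$, $h=0$ these equations hold. Up to nonzero factors, their differentials there are $\sum_{i<m}dy_i$, $dx$, and the $dy_j$ whose indices occur in the second sum of $P$. These $m-d$ forms are independent, since those indices do not exceed $m-2$. So for small $h$ the equations define a nonempty $d$-dimensional manifold near the origin, inside $\operatorname{int}(rB)$.

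Let $y$ belong to this manifold. Then $F(y-tv_m)=-(1+h_m)^qt^q$, with an additional term $O(|h|)t^k$ in the noninteger case. In both cases
$$-2t^q\le F(y-tv_m)\le-\tfrac12t^q\qquad(0\le t\le1).$$

For $z\in S$, write $z-y=\sum_ia_iv_i$ and put $a=\max_ia_i^+$. Then
$$0\le F(z)\le Ca+F\Big(y-\sum_ia_i^-v_i\Big)\le Ca-\tfrac12(a_m^-)^q-\tfrac12\sum_{i<m}a_i^-.$$
Hence $a\ge c|z-y|^q$. Since $a$ is comparable to $d_{-K_h}(z-y)$, the point $y$ is efficient and has order $q$. The points $y-tv_m+4t^qv_1$ belong to $S$ for small $t$, so $y$ has no smaller order. $\square$

The other two examples use a common construction of Jarník type. Let $e=(1,\dots,1)/m$. For small $h$ we have $e\in\operatorname{int}K_h$ and $|v|\le C_0\ell(v)$ on $K_h$, with a fixed $C_0\ge1$. Take orthonormal coordinates $s_1,\dots,s_{m-1}$ in $\ker\ell$, and let $Q$ be the unit cube in the first $m-1$, or the first $m-2$, of them.

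We shall use compact sets $S=S_0\cup\bigcup_{j\ge1}S_j$ and numbers $1>t_j\downarrow0$ such that:

- $Q\subset S_0\subset\{\ell\ge0\}$;
- for $j\ge1$, the set $S_j$ is compact, lies in $\{|\ell|\le t_j\}$, and has distance at least $ct_j$ from $Q$.

The functions $g_j(s)=\min_{z\in S_j}\Delta_h(z-s)$ are $1$-Lipschitz on $Q$. Fix $q\in(1,\infty]$ and put $q_j=\min\{q,j\}$. For $s\in Q$ we have
$$0<g_j(s)\le t_j^{q_j}\ \text{ for all }j\quad\Longrightarrow\quad s\in E_h(q).\tag{5.1}$$
Indeed, no point of $S_0$ dominates $s$, and no point of $S_j$ does when $g_j(s)>0$. A minimizer $z_j\in S_j$ lies within $t_j$ of $s-K_h$, so $ct_j\le|z_j-s|\le Ct_j$. This excludes every order below $q$.

Below, an *interval* is a segment of $Q$ parallel to the $s_1$-axis. We shall arrange the following for suitable numbers $\lambda_j$.

**(I)** Every interval of length $2\lambda_j$ contains a point where $g_j<0$ and a subinterval of length $t_j$ on which $g_j>0$.

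Given (I), move from this subinterval towards that point, up to the first zero of $g_j$. By the Lipschitz property, just before this zero we find a closed interval of length $t_j^{q_j}/2$ on which $0<g_j\le t_j^{q_j}$. We call it an *interval of level $j$*.

**Proposition 5.2.** *There is a compact set such that $\dim E_h(q)\ge m-2+1/q$ for every small $h$ and every $q\in(1,\infty]$.*

*Proof.* Let $Q$ have dimension $m-1$. Take $t_1$ small, $t_{j+1}=t_j^{j+2}$ and $\lambda_j=4C_0t_j$. Put
$$S_0=Q,\qquad S_j=\{s-t_je:\ s\in Q,\ s_1\in\lambda_j\mathbb Z\}.$$
We have $g_j(s)<0$ if $s_1\in\lambda_j\mathbb Z$. We have $g_j(s)>0$ if the distance from $s_1$ to $\lambda_j\mathbb Z$ exceeds $C_0t_j$. So (I) holds.

Fix $s_2,\dots,s_{m-1}$. Every interval of level $j-1$ contains
$$n_j=\big\lfloor t_{j-1}^{q_{j-1}}/(6\lambda_j)\big\rfloor\ge2$$
intervals of level $j$, separated by gaps of length at least $\lambda_j$. By (5.1), the resulting Cantor set lies in $E_h(q)$. For finite $q$, the standard estimate [9, Example 4.6] bounds its dimension from below by
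$$\liminf_{j\to\infty}\frac{\log(n_2\cdots n_{j-1})}{-\log(n_j\lambda_j)}.$$
This is at least $1/q$, because $\log n_{j-1}\sim\log(1/t_{j-1})$ and $-\log(n_j\lambda_j)\sim q\log(1/t_{j-1})$. For $q=\infty$ the Cantor set is still nonempty. Since the other $m-2$ coordinates are arbitrary, (S) gives the result. $\square$

**Proposition 5.3.** *Let $m\ge3$. There is a smooth map $f:[0,1]^{m-1}\to\mathbb R^m$ whose image satisfies $\dim E_h(\infty)\ge m-3$ for every small $h$. In particular, $E_h(\infty)$ is nonempty.*

*Proof.* Let $Q$ have dimension $m-2$. Let $e'$ be the last basis vector of $\ker\ell$, and put $v(\varphi)=e\cos\varphi+e'\sin\varphi$. Choose smooth functions $a_j,b_j:[0,1]\to[0,1]$ such that the $a_j$ have disjoint supports, $a_j=1$ on the support of $b_j$, and $\max b_j=1$. For $s\in Q$ and $\tau\in[0,1]$ define
$$f(s,\tau)=s+\sum_{j\ge1}t_j\,a_j(\tau)\,v\big(\pi\,b_j(\tau)\sin^2(\pi s_1/\lambda_j)\big).$$

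The constants are chosen inductively, starting from $\lambda_1=1/2$. Given $\lambda_j$, take $t_j$ so small that $C_0t_j<\lambda_j/8$ and the $j$th term has $C^j$ norm at most $2^{-j}$. Then set $\lambda_{j+1}=t_j^j/4$. The map $f$ is smooth, and its image has the required form, with
$$S_0=Q+[0,t_1]e,\qquad S_j=\{s+t_jv(\varphi):\ s\in Q,\ 0\le\varphi\le\pi\sin^2(\pi s_1/\lambda_j)\}.$$

If $s_1\in\lambda_j(\mathbb Z+\frac12)$, then $s-t_je\in S_j$, so $g_j(s)<0$.

Suppose next that $g_j(s)\le0$. Then some point $z=s'+t_jv(\varphi)$ of $S_j$ lies in $s-K_h$. Since $z\ne s$, we have $\ell(z)<0$, and so $\varphi>\pi/2$. Thus $s_1'$ is at distance greater than $\lambda_j/4$ from $\lambda_j\mathbb Z$, while $|s_1'-s_1|\le C_0t_j<\lambda_j/8$. Consequently $g_j(s)>0$ whenever $s_1$ is within $\lambda_j/8$ of $\lambda_j\mathbb Z$, and (I) holds.

Take $q=\infty$. An interval of level $j$ has length $2\lambda_{j+1}$, so it contains one of level $j+1$. For each choice of the other $m-3$ coordinates, nested intervals give a point which belongs to $E_h(\infty)$ by (5.1). Hence a projection of $E_h(\infty)$ contains a cube of dimension $m-3$. $\square$

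Say that a degree $q$ *persists* in $S$ if $S$ has an efficient point of degree $q$ for a set of parameters $h$ of positive outer measure. Theorems 4.2 and 4.3 and the examples of this section give the following summary.

**Corollary 5.4.** *Let $K=\mathbb R^m_+$, $m\ge2$.*

*a) The degrees that persist in some closed tame set are exactly the numbers in $[1,m-1]\cup\{m\}$.*

*b) If $m=2$, the degrees that persist in some smooth image are exactly $1$ and $2$.*

*c) If $m\ge3$, infinite degree persists in some smooth image.*
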